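# A Short Proof of the Frontier Sampling Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Frontier Sampling explores a graph with $m$ dependent random walkers. Ribeiro and Towsley proved that on a connected, non-bipartite graph it has an explicit and unique steady state, samples edges uniformly in that steady state, and obeys the strong law of large numbers. Their proof relies on both the convergence theorem and the ergodic theorem for Markov chains. We give a short, self-contained proof that uses neither. It consists of one deterministic averaging lemma applied twice: to the distribution of the walkers, and to the visit frequencies of a single run. The convergence and the strong law hold from every initial distribution. The strong law also holds for every rule that selects the next walker.

## 1. Introduction

A network that is too large to be read in full is often studied through the edges that a random walk (RW) visits. One walker can spend its whole budget in an unrepresentative part of the network. *Frontier Sampling* (FS), introduced by Ribeiro and Towsley [13], addresses this by keeping $m$ walkers and moving one at a time, chosen in proportion to the degree of its current vertex.

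Estimates obtained from FS are justified by the Frontier Sampling Theorem [13, Theorem 5.2], restated below as Theorem 4.1. The known proof views FS as one RW on a Cartesian power of the graph. It then needs three ingredients:

- a verification that this RW is ergodic;
- the convergence theorem for ergodic Markov chains;
- the strong law for Markov chains, applied to the sequence of edges.

The last two contain most of the difficulty, and they are quoted rather than proved. Our goal is a short argument that quotes nothing.

### Contributions

We prove the whole theorem from one fact: *if each function in a bounded sequence is approximately the neighbor average of the previous one, then the functions become nearly constant* (Lemma 3.1). Its proof follows an even-length walk from both ends to the middle.

Because the lemma tolerates an error, it gives both limit statements. State probabilities, divided by degrees, satisfy its hypothesis exactly. Visit frequencies, divided by degrees, satisfy it with a vanishing error. The second application takes place on the original graph, and $m$ enters it only through a term of size at most $m/n$ after $n$ steps.

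### Outline

Section 2 fixes notation. Section 3 proves the averaging lemma and the strong law. Section 4 describes FS and proves the theorem. Section 5 compares the argument with earlier proofs and credits the ideas it borrows. Section 6 discusses its limits.

## 2. Definitions

All graphs are finite, directed and *symmetric*: there are as many edges from $x$ to $y$ as from $y$ to $x$. Loops are allowed. We write $\deg(x)$ for the number of edges out of $x$ and assume $\deg(x)\ge 1$. A sum $\sum_{y\sim x}$ has one term for each edge out of $x$, with $y$ its endpoint. For a set $S$ of vertices, $\operatorname{vol}(S)=\sum_{x\in S}\deg(x)$.

The sampled graph is $G=(V,E)$, with $E\subseteq V\times V$. Thus $\operatorname{vol}(V)=|E|$.

A walk may repeat vertices and edges. Call a graph *evenly connected* if every two vertices are joined by a walk of even length, possibly zero. A connected, non-bipartite graph is evenly connected. Indeed, join the two vertices by a walk that touches an odd cycle, and add one turn around that cycle if the length is odd.

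## 3. Random walk sampling

This section contains the two limit arguments of the paper. Neither is specific to FS.

### 3.1 Repeated Averaging

**Lemma 3.1.** *Let $X$ be the vertex set of an evenly connected graph. Suppose that the functions $h_n:X\to[0,\infty)$ satisfy $\sum_{x}\deg(x)h_n(x)=1$ and, for every $x\in X$,*

$$
h_{n+1}(x)=\frac{1}{\deg(x)}\sum_{y\sim x}h_n(y)+o(1)\qquad(n\to\infty). \tag{1}
$$

*Then $h_n(x)\to 1/\operatorname{vol}(X)$ for every $x\in X$.*

*Proof.* Let $\Delta(x,y)=\limsup_n|h_n(x)-h_n(y)|$, which is finite because $0\le h_n\le1$. Subtracting (1) at $y$ from (1) at $x$ gives

$$
\Delta(x,y)\le\frac{1}{\deg(x)\deg(y)}\sum_{x'\sim x}\ \sum_{y'\sim y}\Delta(x',y').
$$

The right side is an average. So if $(x,y)$ maximizes $\Delta$, then so does every pair $(x',y')$ with $x'\sim x$ and $y'\sim y$.

Join a maximizing pair by an even walk $z_0,z_1,\dots,z_{2k}$. The pairs

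$$
(z_0,z_{2k}),\ (z_1,z_{2k-1}),\ \dots,\ (z_k,z_k)
$$

are then all maximizing, so the maximum is $\Delta(z_k,z_k)=0$. Hence

$$
\operatorname{vol}(X)\,h_n(x)-1=\sum_{y\in X}\deg(y)\bigl(h_n(x)-h_n(y)\bigr)\to0. \qquad\square
$$

### 3.2 Strong Law of Large Numbers

Place $m$ walkers anywhere on $G$. At each step, select one walker by any rule, possibly random and dependent on the past. Move it along an outgoing edge that is uniformly distributed given the past and the selection.

Let $(u_k,v_k)$ be the edge sampled at step $k$. Let $N_n(u,v)$ count the samples of $(u,v)$ in the first $n$ steps, and let $N_n(u)=\sum_{v\sim u}N_n(u,v)$ count the departures from $u$.

**Theorem 3.2 (SLLN).** *Let $G$ be connected and non-bipartite, let $\emptyset\ne E^\star\subseteq E$, and let $f:E^\star\to\mathbb R$. Let $B^\star(B)$ be the number of the first $B$ samples that lie in $E^\star$. Then, almost surely,*

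$$
\lim_{B\to\infty}\ \frac{1}{B^\star(B)}\sum_{k\le B:\ (u_k,v_k)\in E^\star}f(u_k,v_k)=\frac{1}{|E^\star|}\sum_{e\in E^\star}f(e). \tag{2}
$$

*Proof.* We apply Lemma 3.1 on $G$ to

$$
g_n(u)=\frac{N_n(u)}{n\deg(u)},\qquad\text{which satisfies}\quad\sum_u\deg(u)g_n(u)=1 .
$$

*Departures split evenly.* Fix $(u,v)\in E$ and put

$$
S_n=N_n(u,v)-\frac{N_n(u)}{\deg(u)}=\sum_{k=1}^n\mathbf 1(u_k=u)\Bigl(\mathbf 1(v_k=v)-\frac1{\deg(u)}\Bigr).
$$

Each summand lies in $[-1,1]$ and has mean zero given the earlier steps. The cross terms of $\mathbb E[S_n^2]$ therefore vanish, and $\mathbb E[S_n^2]\le n$. So the series $\sum_j(S_{j^2}/j^2)^2$ has finite expectation, and $S_{j^2}/j^2\to0$ almost surely. For $j^2\le n<(j+1)^2$ we have $|S_n-S_{j^2}|\le2j$, so $S_n/n\to0$ as well. Thus, almost surely,

$$
N_n(u,v)/n=g_n(u)+o(1)\qquad\text{for all }(u,v)\in E. \tag{3}
$$

Fix a run in which (3) holds.

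*Departures balance arrivals.* The number of arrivals at $v$ minus the number of departures from $v$ is the change in the number of walkers at $v$. Its absolute value is at most $m$. Dividing by $n$ and using (3),

$$
\deg(v)\,g_n(v)=\sum_{u\sim v}\frac{N_n(u,v)}{n}+o(1)=\sum_{u\sim v}g_n(u)+o(1).
$$

Since $g_n(v)$ is a running average of numbers in $[0,1]$, we have $|g_{n+1}(v)-g_n(v)|\le1/(n+1)$. So $g_n$ satisfies (1).

Lemma 3.1 and (3) now give $N_n(e)/n\to1/|E|$ for every edge $e$. In particular, $B^\star(B)>0$ for large $B$. The average in (2) equals $\sum_{e\in E^\star}f(e)N_B(e)\big/\sum_{e\in E^\star}N_B(e)$, and (2) follows. $\square$

## 4. Frontier Sampling (FS)

The state of FS is the list $x=(x_1,\dots,x_m)\in V^m$ of the positions of its walkers. Put $D(x)=\sum_{i=1}^m\deg(x_i)$.

> **Algorithm 1: one step of FS from state $x$** [13].
>
> 1. Draw an index $i$ with probability $\deg(x_i)/D(x)$.
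> 2. Draw a uniformly random edge $(x_i,v)$ out of $x_i$.
> 3. Record this edge and move walker $i$ to $v$.

Let $L_n$ be the state after $n$ steps. In [13], $L_0$ is uniform and sampling stops when the budget is spent. We allow any distribution for $L_0$ and let the process run indefinitely. FS is *in steady state* when $L_0$ has a stationary distribution.

**Theorem 4.1 (Ribeiro and Towsley).** *Let $G$ be connected and non-bipartite, and let $m\ge1$.*

*(I) In steady state, each sampled edge is uniform on $E$, and the sequence of sampled edges is stationary.*

*(II) FS has exactly one stationary distribution, namely*

$$
\pi(x)=\frac{\sum_{i=1}^m\deg(x_i)}{m|V|^{m-1}\operatorname{vol}(V)},\qquad x\in V^m .
$$

*Moreover, $P[L_n=x]\to\pi(x)$ from every initial distribution.*

*(III) From every initial distribution, the sampled edges obey the strong law (2).*

*Proof.* A *move* consists of a state $x$, an index $i$, and an edge out of $x_i$. There are $D(x)$ moves out of $x$, and Algorithm 1 picks each with probability $\frac{\deg(x_i)}{D(x)}\cdot\frac1{\deg(x_i)}=\frac1{D(x)}$. Each edge of $G$ is used by exactly $m|V|^{m-1}$ moves: choose the walker that crosses it and the positions of the others. The total number of moves is therefore $Z=m|V|^{m-1}|E|$, and $\pi(x)=D(x)/Z$.

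Regard the moves as the edges of a graph on $V^m$, with degrees $D(x)$ and volume $Z$. This graph is symmetric, because each move is undone by the same walker stepping back. It is evenly connected, because the walkers can be sent to any destinations one after another, each along an even walk.

(II) Let $h_n(x)=P[L_n=x]/D(x)$. This is the probability that step $n+1$ is any one specified move out of $x$. Summing over the moves into $x$ gives

$$
D(x)\,h_{n+1}(x)=\sum_{y\sim x}h_n(y).
$$

This recursion preserves the constant function $1/Z$, so $\pi$ is stationary. The recursion is also (1) with no error term, and $\sum_xD(x)h_n(x)=1$. By Lemma 3.1, $h_n\to1/Z$, that is, $P[L_n=x]\to\pi(x)$. Starting from any stationary distribution, we conclude that it equals $\pi$.

(I) In steady state, every move has probability $1/Z$ at every step. Every edge of $G$ thus has probability $m|V|^{m-1}/Z=1/|E|$. The conditional law of the edges sampled after step $n$, given $L_n=x$, does not depend on $n$. Neither does the law of $L_n$. Hence the sequence of sampled edges is stationary.

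(III) FS is one of the selection rules covered by Theorem 3.2. $\square$

### 4.1 The Steady State and the Uniform Distribution

Ribeiro and Towsley also compare the steady state with a uniform start. Their comparison is not part of Theorem 4.1, but it follows quickly from the formula for $\pi$. Let $d$ and $\sigma^2$ be the mean and variance of the degree of a uniformly random vertex.

**Corollary 4.2.** $\displaystyle\sum_{x\in V^m}\bigl|\pi(x)-|V|^{-m}\bigr|\le\frac{\sigma}{d\sqrt m}.$

*Proof.* We have $\pi(x)=|V|^{-m}D(x)/(md)$, so the sum is the mean of $|D(x)-md|/(md)$ for uniform $x$. For uniform $x$, $D(x)$ is a sum of $m$ independent degrees, with mean $md$ and variance $m\sigma^2$. Apply the Cauchy–Schwarz inequality. $\square$

Fix $V_A\subseteq V$. Let $K_{fs}(m)$ and $K_{un}(m)$ count the walkers in $V_A$ under $\pi$ and under the uniform distribution, respectively. Grouping the states by this count gives

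$$
\sum_{k}\bigl|P[K_{fs}(m)=k]-P[K_{un}(m)=k]\bigr|\le\frac{\sigma}{d\sqrt m}.
$$

This is a quantitative form of [13, Theorem 5.4], which says that for each $k$ the two probabilities have the same limit as $m\to\infty$.

## 5. Related work

The closest work is the original proof [13, Appendix A]. The graph of moves is its Cartesian power $G^m$, and the count $m|V|^{m-1}$ appears there too. We rederived both above. That proof goes on to argue aperiodicity and positive recurrence, invokes convergence to the steady state, and obtains the strong law from [10, Theorem 17.2.1]. The later account by Murai, Ribeiro, Towsley and Wang [11] uses the same reduction. We know of no published simplification.

The most elementary standard way to make that proof self-contained has three stages. First, one shows that some power of the transition matrix is strictly positive. Second, one derives and iterates a contraction estimate, as Markov and Doeblin did. Biswas [2] surveys these two stages and their alternatives. Third, one proves a strong law for the chain of moves, usually by cutting its path into independent excursions [12, Section 1.10]. Forré's recent direct treatment of general state spaces [7] obtains the strong law from Birkhoff's theorem instead.

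Our proof removes the first stage, since its even walks need not have a common length. It replaces the second by Lemma 3.1, which has no constants to estimate. It replaces the third by the bound $\mathbb E[S_n^2]\le n$ and another use of the same lemma. In particular, it needs no return times, no strong Markov property and no ergodic theorem.

The individual ideas are classical. Propagating a maximum to its neighbors is the usual proof that harmonic functions on a finite connected graph are constant [9, Section 1.5]. Doing so on pairs is an analytic counterpart of Doeblin's coupling [5]. Propagating an upper limit recalls the proof of the renewal theorem by Erdős, Feller and Pollard [6].

Deducing a strong law from the approximate invariance of empirical frequencies is Breiman's method [3]. The balance of arrivals and departures is standard for transition counts [1]. Holroyd and Propp [8, Section 1.7] give a similar frequency argument for rotor walks. They also discuss the Abelian property, by which the order of moving several particles is irrelevant. The passage through the squares $j^2$ is Rajchman's argument [4, Theorem 5.1.2].

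What we contribute is the arrangement: a single maximum principle that tolerates errors and yields both limits, with the strong law proved on $G$ instead of $G^m$.

## 6. Discussion and future work

The Frontier Sampling Theorem follows from one averaging lemma, one second moment bound, and a count of moves. Some probabilistic estimate is unavoidable: for one walker on a triangle, part (III) contains the strong law for fair coin tosses.

The proof also shows what the degree-proportional selection rule is for. By Theorem 3.2, every rule gives consistent estimates. The FS rule has, in addition, a steady state close to the uniform start when $m$ is large (Corollary 4.2).

Unlike a contraction estimate, the proof of Lemma 3.1 gives no rate of convergence. Theorem 4.1 asserts none, but rates matter when the budget is small. A natural next step is to compare selection rules by their error at a fixed budget.
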